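\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Qm}{Q_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE The Optimal Trade-off Between Communication and\\[3pt]
Local Updates in Decentralized Minimax Optimization}\\[1em]
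Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Federated minimax methods take several local gradient steps per round in order to save communication.
We determine, up to universal constants, how many rounds are needed for every number $K$ of local steps.
The setting is decentralized nonconvex-strongly-concave optimization with exact gradients and arbitrarily heterogeneous clients.
Let $\rho$ be the weak convexity modulus, $\Delta$ the initial gap, $p$ the mixing parameter, and $\kappa_x,\kappa_y,\kappa_{xy}\ge1$ the primal, dual and coupling condition numbers.
For small $\eps$, the worst-case number of rounds needed to find an $\eps$-stationary point is
\[
\Theta\left(\frac{\rho\Delta}{\eps^2}\left[\frac{\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}}{\sqrt p}+\frac{(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}}{K}\right]\right).
\]
Thus local updates can beat every method with one gradient step per round by a polynomial factor, without any similarity between the clients.
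A single gradient tracking algorithm attains the bound for all $K$.
The lower bound allows messages of unlimited size.
\end{abstract}

\section{Introduction}
Consider $n$ clients that sit at the nodes of a graph, talk only to their neighbors, and wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}} f(x,y),\qquad f=\frac1n\sum_{i=1}^n f_i .
\end{equation}
Client $i$ can evaluate only $f_i$, and the $f_i$ need not resemble one another.
We work in the \emph{nonconvex-strongly-concave (NC-SC)} regime, where the goal is an $\eps$-stationary point of $\Phi(x)=\max_y f(x,y)$.

Federated methods let each client take $K$ gradient steps between exchanges, in the hope of reducing the number $T$ of rounds.
Li~\cite{Li} combined such steps with the gradient tracking scheme of~\cite{KGT} in the method \texttt{K-GT-Minimax}.
In its guarantee, $K$ reduces the noise terms, as a minibatch of size $K$ would.
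The remaining term is $\kappa^3p^{-2}\eps^{-2}$ for every $K$, where $\kappa$ is the condition number and $p$ is the mixing parameter.
This leaves two basic questions.
What is the least possible $T$ for a given $K$?
Can local steps achieve a round complexity that no method can achieve without them?
We answer both for exact gradients.

\paragraph{Related Work.}
For smooth convex minimization with unrelated clients, local steps cannot beat distributed accelerated gradient descent in the worst case~\cite{AS,Scaman}.
The analogous statement holds for strongly monotone saddle problems described by one smoothness constant~\cite{BSG}.
ProxSkip~\cite{ProxSkip} uses local steps to reach the accelerated number of rounds.
Its extension to cocoercive operators~\cite{ZCSL} already gives, in our notation and after rescaling, $\widetilde O(Q)$ rounds for strongly-convex-strongly-concave (SC-SC) problems with a server, at the cost of $\widetilde O(Q^2)$ gradients.
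For decentralized NC-SC problems, round bounds of order $\kappa^2\eps^{-2}$ and $\kappa\eps^{-2}$ appear in~\cite{DREAM} and~\cite{Xu}.
On one machine, with one smoothness constant, the NC-SC gradient complexity is $\sqrt\kappa\,\eps^{-2}$ up to logarithms~\cite{LJJ,ZYG,LTZJ}. See~\cite{ZWY} for noisy gradients.

Our analysis separates the primal, dual and coupling smoothness constants.
For SC-SC problems on one machine, the lower bound of~\cite{ZHZ} and the upper bound of~\cite{WL} differ by the mixed term $(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}$.
The closest work to ours is~\cite{NL}, which recently used a nonlinear chain to show that this term is necessary in that setting.
We show that the term persists, multiplied by $\rho\Delta/\eps^2$, in nonconvex problems. We also show that in a network it can be paid entirely by local computation.

We use several known ideas.
Giving each summand its own oracle budget is the principle of sliding~\cite{Lan,KB}; see~\cite{NDP,NL} for related work on nonlinear couplings.
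Freezing one player while accelerating the other appears in~\cite{WL,LRS}, and our delayed correction is the optimistic device of~\cite{MT}.
Our accelerated outer loop is modeled on~\cite{LL}; see also~\cite{KG}.
The lower bound uses gates and rotations in the style of~\cite{CDHS}, and it splits a chain between distant clients as in~\cite{AS,Scaman,LD}.

\paragraph{Our Contribution.}
Theorem~\ref{thm:main} gives matching upper and lower bounds on $T$ for every $K$.
The upper bound comes from a multirate gradient tracking method in which gradient evaluations and gossip run on independent clocks.
It is simultaneously optimal in communication and in local gradient evaluations.
The lower bound comes from a general way of chaining convex-concave pieces into a hard nonconvex problem, applied to four explicit pieces.
Together the bounds identify when local updates help and how many of them are useful.

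\paragraph{Notations.}
We write $z=(x,y)$ and $t_+=\max\{t,0\}$, and we put $F_g=(\nabla_xg,-\nabla_yg)$.
Bold letters stack one vector per client, as in $\bx=(x_1,\dots,x_n)$.
Stacked vectors carry the inner product $\frac1n\sum_i\ip{x_i}{x_i'}$, and $n\times n$ matrices act on the client index.
We set $\mathbf J=\frac1n\mathbf 1\mathbf 1^\top$.
A differentiable $g$ is \emph{$(L_1,L_2,L_3)$-smooth} if $\nabla_xg$ is $L_1$-Lipschitz in $x$ and $L_2$-Lipschitz in $y$, while $\nabla_yg$ is $L_2$-Lipschitz in $x$ and $L_3$-Lipschitz in $y$.
In our results, $O$, $\Omega$ and $\Theta$ hide only universal constants.

\section{Settings and Main Results}

\begin{assumption}[Smoothness, Weak Convexity and Strong Concavity]\label{as:smooth}
Each $f_i$ is $(L_x,L_{xy},L_y)$-smooth and $\mu$-strongly concave in $y$, and $f_i+\frac\rho2\|x\|^2$ is convex in $x$. Here $0<\rho\le L_x$ and $0<\mu\le L_y$.
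\end{assumption}

\begin{assumption}[Initialization]\label{as:init}
For some $B\ge\Delta>0$,
\[
\Phi(0)-\inf\Phi\le\Delta,\qquad
\frac1n\sum_{i=1}^n\Big(\frac{\|\nabla_xf_i(0)\|^2}{\rho}+\frac{\|\nabla_yf_i(0)\|^2}{\mu}\Big)\le B .
\]
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
The matrix $\bW$ is symmetric and doubly stochastic, and $W_{ij}=0$ if $i\ne j$ are not neighbors. Moreover, $\|\bW-\mathbf J\|_{\rm op}^2\le1-p$ for some $p\in(0,1]$.
\end{assumption}

Define
\begin{gather*}
\kappa_x=\frac{L_x}{\rho},\qquad \kappa_y=\frac{L_y}{\mu},\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\rho\mu}},\\
Q=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy},\qquad \Qm=(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}} .
\end{gather*}

\paragraph{The model.}
In one \emph{round}, each client $i$ makes up to $K$ sequential queries $z\mapsto(f_i(z),\nabla f_i(z))$ and then sends arbitrary messages to its neighbors.
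The output $\hat x$ is the average of the clients' final vectors.
A client's actions may be arbitrary functions of what it has seen, of the problem parameters and $\bW$, and of a shared random seed.
The seed takes finitely many values, and their number does not depend on $d_x,d_y$.
This covers all deterministic methods, as well as a random output index.
Let $T^*(K)$ be the least number of rounds in which some algorithm guarantees $\E\|\nabla\Phi(\hat x)\|^2\le\eps^2$ for all dimensions, networks and functions satisfying Assumptions~\ref{as:smooth}--\ref{as:mix}.

\paragraph{The multirate step.}
The basic routine \textsc{Step} acts on a Euclidean space $\mathcal X\times\mathcal Y$ and a function
\begin{equation}\label{eq:L}
\cL=g_1+g_2+g_3-\tfrac\nu2\|y\|^2 ,
\end{equation}
where $\nu\ge0$ and each $g_j$ is convex-concave and $(\lambda_j,\beta_j,\lambda_j)$-smooth.
From a starting point $z^0$ it builds a piecewise constant path $v:[0,1)\to\mathcal X\times\mathcal Y$.

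Each $g_j$ has its own clock. We describe one clock and drop the index $j$.
For $w=(w_x,w_y)$ put
\begin{equation}\label{eq:H}
H_w(x,y)=g(x,w_y)-g(w_x,y).
\end{equation}
Let $1/\tau=1+\lceil16\beta\rceil$ and $M=1+\lceil\sqrt{8\lambda\tau}\rceil$.
Cut $[0,1)$ into \emph{windows} of length $\tau$.
Cut each window into $M$ \emph{cells} of lengths $\tau_i=t_i-t_{i-1}$, where $t_i=\tau i^2/M^2$.
In a given window, $w$ denotes the mean of $v$ over the window and $v_i$ its mean over cell $i$.
We write $w^-,v_0,d^-$ for the values of $w,v_M,d$ in the previous window. In the first window, $w^-=v_0=z^0$ and $d^-=0$.
During cell $i$ the clock exerts the force
\begin{equation}\label{eq:force}
\varphi(t)=\nabla H_{w^-}(q_i)+d^-+\frac{v(t)-v_{i-1}}{\tau_i}+\frac{v(t)-w^-}{\tau},
\qquad q_i=\frac1{t_i}\Big(\sum_{l<i}\tau_lv_l+\tau_iv_{i-1}\Big).
\end{equation}
When the window ends, the clock revisits its query points and records the correction
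\[
d=\frac1\tau\sum_{i=1}^M\tau_i\big(\nabla H_w(q_i)-\nabla H_{w^-}(q_i)\big).
\]

The path $v=(v_x,v_y)$ is defined by balancing the three forces:
\begin{equation}\label{eq:balance}
\varphi_1(t)+\varphi_2(t)+\varphi_3(t)+(0,\nu v_y(t))=0 .
\end{equation}
On each block this is an affine equation in $v(t)$ with a positive scalar coefficient.
Its data depend only on the past and change only at cell boundaries. So $v$ is computed by finitely many explicit updates.
The routine returns $\bar z=\int_0^1v$ and $z^+$, the mean of the six points $v_M$ and $w-\tau d$ taken from the last windows of the three clocks.

\paragraph{The algorithm.}
Pass to the variables $\sqrt\rho\,x$ and $\sqrt\mu\,y$.
Both moduli become $1$, the smoothness constants become $(\kappa_x,\kappa_{xy},\kappa_y)$, and the target becomes $\E\|\nabla\Phi\|^2\le\eps^2/\rho$.

Call $h(\bx,\by)=\frac1n\sum_ih_i(x_i,y_i)$ \emph{admissible} if each $h_i$ is $1$-strongly convex in $x$, $1$-strongly concave in $y$ and $(3\kappa_x,\kappa_{xy},3\kappa_y)$-smooth.
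The stacked function $h$ then has the same properties, and $F_h(\bz)=(F_{h_i}(z_i))_i$.
For every $\bu$, the function
\[
h^{\bu}(\bx,\by)=\frac1n\sum_if_i(x_i,y_i)+\|\bx-\bu\|^2
\]
is admissible.

Let $\bP$ be the gossip polynomial of Proposition~\ref{prop:cheb}. It vanishes on consensus vectors and has spectrum in $[\frac34,1]$ on mean-zero vectors.
A \emph{state} is a pair $s=(\bz,\bc)$, where the tracking variable $\bc=(\bc^x,\bc^y)$ has mean zero.
Suppose $\kappa_x\ge\kappa_y$, and set
\[
\gamma=2Q,\qquad \alpha=1/1536,\qquad N=\big\lceil\sqrt{\kappa_x/\kappa_y}\big\rceil .
\]
The routine \textsc{Epoch} calls \textsc{Step} with primal variable $X=(\bx,\bzeta)$, dual variable $\by$, squared norm $\alpha N^2\|X\|^2+\alpha\|\by\|^2$, parameter $\nu=1/\alpha$, and
\begin{equation}\label{eq:gs}
g_1=h+\tfrac12\|\by\|^2,\qquad
g_2=\ip{\bc^x}{\bx}+\tfrac{\gamma^2}{2\alpha}\ip{\bx}{\bP\bx},\qquad
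g_3=-\ip{\bc^y+\gamma\bP\bzeta}{\by}.
\end{equation}
Inside \textsc{Step}, gradients are taken in this weighted norm. In it, the pairs $(\lambda_j,\beta_j)$ may be taken to be
\begin{equation}\label{eq:consts}
\Big(\frac{3\kappa_y}{\alpha},\frac{\kappa_{xy}}{\alpha N}\Big),\qquad
\Big(\frac{\gamma^2}{\alpha^2N^2},0\Big),\qquad
\Big(0,\frac{\gamma}{\alpha N}\Big).
\end{equation}
A gradient of $g_1$ costs one query per client, and a gradient of $g_2$ or $g_3$ costs $O(1)$ multiplications by $\bP$. Everything else in \textsc{Step} is local.
If $\kappa_x<\kappa_y$, then \textsc{Epoch} is applied to $-h$ with the two players exchanged. This only permutes the blocks of $F_h$.

\begin{algorithm}[t]
\caption{Multirate gradient tracking (in the rescaled variables)}\label{alg}
\begin{algorithmic}[1]
\Procedure{Epoch}{$h,(\bz,\bc)$}
\State $X_0=V_0=(\bx,\mathbf 0)$, \ $\by_0=\by$, \ $A_0=0$
\For{$k=1,\dots,N$}
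\State let $a_k>0$ solve $a_k^2=A_{k-1}+a_k$, and set $A_k=a_k^2$
\State $X_k^0=(A_{k-1}X_{k-1}+a_kV_{k-1})/A_k$
\State run \textsc{Step} from $(X_k^0,\by_{k-1})$; set $(X_k,\by_k)=\bar z$ and let $X_k^+$ be the primal part of $z^+$
\State $V_k=V_{k-1}+a_k(X_k^+-X_k^0)$
\EndFor
\State $\hat\bz=(\hat\bx,\hat\by)$, where $\hat\bx$ is the $\bx$-part of $X_N$ and $\hat\by=\sum_{k=1}^Na_k\by_k/A_N$
\State \Return $\big(\hat\bz,\ \bc-\bP(\bc+F_h(\hat\bz))\big)$ \Comment{gradient tracking}
\EndProcedure
\State draw $\mathcal T$ uniformly from $\{0,\dots,S-1\}$, where $S=\lceil30\rho\Delta/\eps^2\rceil$
\State $\bu_0=\mathbf 0$; obtain $s_0$ from $(\mathbf 0,\mathbf 0)$ by $\lceil\log_2(4\sqrt{B/\Delta})\rceil$ epochs on $h^{\bu_0}$
\For{$k=0,\dots,\mathcal T-1$}
\State let $\bu_{k+1}$ be the $\bx$-part of $s_k$; obtain $s_{k+1}$ from $s_k$ by five epochs on $h^{\bu_{k+1}}$
\EndFor
\State apply $\lceil\log_2(\kappa_x+\kappa_{xy}^2)\rceil$ further epochs on $h^{\bu_{\mathcal T}}$ to $s_{\mathcal T}$
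\State \textbf{Output:} the average $\hat x$ of the $\bx$-part of the result
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Round Complexity for Every Number of Local Steps]\label{thm:main}
There are universal constants $c,C>0$ such that the following hold for every integer $K\ge1$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:smooth}--\ref{as:mix}, Algorithm~\ref{alg} achieves $\E\|\nabla\Phi(\hat x)\|^2\le\eps^2$, in the original variables, within
\[
C\left(\frac{\rho\Delta}{\eps^2}+\log\Big(\kappa_x+\kappa_{xy}^2+\frac B\Delta\Big)\right)\left(\frac{Q}{\sqrt p}+\frac{\Qm}{K}\right)\quad\text{rounds.}
\]
\item[(b)] If $\kappa_{xy}\ge1$ and $\eps^2\le c\rho\Delta$, then
\[
T^*(K)\ge c\,\frac{\rho\Delta}{\eps^2}\left(\frac{Q}{\sqrt p}+\frac{\Qm}{K}\right).
\]
\end{enumerate}
\end{theorem}

The logarithm in (a) is additive and does not involve $\eps$, so the bounds match for small $\eps$.
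Some condition on $\kappa_{xy}$ is needed in (b), because the dual problem is irrelevant when $L_{xy}=0$.
We note four consequences; see also Table~\ref{tab}.
\begin{itemize}
\item \emph{Local updates help.}
The number of rounds falls like $1/K$ until $K\approx\sqrt p\,\Qm/Q$, and then stays constant.
For $p=1$, $\kappa_x=\kappa_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$, every method with $K=1$ needs $\Omega(\kappa^{3/4}\rho\Delta/\eps^2)$ rounds.
With $K\ge\kappa^{1/4}$, only $O(\kappa^{1/2}\rho\Delta/\eps^2)$ rounds are needed.
\item \emph{Batching is no substitute.}
Part (b) remains true if each local step is a batch of simultaneous queries, of any size independent of the dimension.
\item \emph{One smoothness constant hides the effect.}
If $\rho=L_x=L_{xy}=L_y=L$ and $\kappa=L/\mu$, the complexity is $\Theta(\sqrt{\kappa/p}\,L\Delta/\eps^2)$ for every $K$. This class contains the functions of~\cite{Li}.
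\item \emph{One machine, and SC-SC problems.}
For $n=1$ the same proofs give the tight gradient complexity $\Theta((Q+\Qm)\rho\Delta/\eps^2)$.
If the $f_i$ are instead $\rho$-strongly convex in $x$, Lemma~\ref{lem:epoch} halves the error every $O(Q/\sqrt p+\Qm/K)$ rounds.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llc}
\toprule
Result & Smoothness & Rounds\\
\midrule
\texttt{K-GT-Minimax}~\cite{Li} & one constant & $O(\kappa^3/p^2)$\\
DREAM~\cite{DREAM} & one constant & $\widetilde O(\kappa^2/\sqrt p)$\\
Xu~\cite{Xu} (network factors omitted) & one constant & $\widetilde O(\kappa)$\\
Theorem~\ref{thm:main} & one constant & $\Theta(\sqrt{\kappa/p})$\\
Theorem~\ref{thm:main} & separate constants & $\Theta(Q/\sqrt p+\Qm/K)$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $\eps^{-2}$ in round bounds for decentralized NC-SC problems with exact gradients, omitting initial gaps and the scale $L$ or $\rho$. The first two methods also handle noisy gradients.}\label{tab}
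\end{table}

\section{Proof of Main Theorem}
We use three notions.
\begin{itemize}
\item The \emph{optimal state} of an admissible $h$ is $s_h=(\bz^*,\bc^*)$. Here $\bz^*$ stacks $n$ copies of the saddle point of $\frac1n\sum_ih_i$, and $\bc^*=-F_h(\bz^*)$, which has mean zero. States are measured by $\|s\|_\gamma^2=\|\bz\|^2+\|\bc\|^2/\gamma^2$.
\item In the lower bound, coordinates are grouped into ordered \emph{levels} $1,2,\dots$. We write $E_\ell$ for the span of the coordinates of level at most $\ell$.
\item A \emph{relay} is a convex-concave function $g$ with $g(0)=0$, $\nabla g(0)=0$, and $\nabla g(E_\ell)\subseteq E_{\ell+1}$ for all $\ell$.
It has distinct primal coordinates $a$ and $b$, in its first and last level respectively.
It also has a point $\bar z$ such that, for some $\vartheta$,
\begin{equation}\label{eq:relay}
\bar b=1,\qquad\nabla g(\bar z)=\vartheta e_a-e_b,\qquad0\le\vartheta+\bar a\le4,\qquad\|\bar z-\bar ae_a-e_b\|\le\tfrac18 ,
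\end{equation}
where $e_a,e_b$ are the coordinate vectors.
The relay is \emph{split} if each level is one coordinate and $g$ is a sum of \emph{links}, one for each pair of consecutive coordinates. Each link must be a convex-concave quadratic form in its pair.
\end{itemize}

The first three lemmas give the upper bound. All lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:step}
\textsc{Step} evaluates $\nabla g_j$ at most $O\big(1+\beta_j+\sqrt{\lambda_j(1+\beta_j)}\big)$ times. Its outputs $\bar z=(\bar x,\bar y)$ and $z^+$ satisfy, for all $u=(x,y)$,
\[
\cL(\bar x,y)-\cL(x,\bar y)+\tfrac\nu2\|\bar y-y\|^2\le3\|z^0-u\|^2-3\|z^+-u\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:epoch}
For admissible $h$, one epoch maps a state $s$ to a state $s^+$ with $\|s^+-s_h\|_\gamma\le\frac12\|s-s_h\|_\gamma$.
It uses $O(Q)$ multiplications by $\bP$ and $O(Q+\Qm)$ queries per client.
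\end{lemma}

\begin{lemma}\label{lem:sens}
If $h,h'$ are admissible and $F_{h'}=F_h+\be$ for a constant vector $\be$, then $\|s_{h'}-s_h\|_\gamma\le4\|\be\|$.
\end{lemma}

For the lower bound we need one relay for each term of $Q+\Qm$.

\begin{lemma}\label{lem:relays}
There is a universal $C_0\ge1$ such that the following exist for all positive integers $N,J,M$ and all $\theta>0$.
\begin{enumerate}
\item[(i)] Three split relays with more than $N$ levels each. In them, the sum of any subset of the links is, respectively, $(C_0N^2,0,0)$-smooth, $(0,C_0N,0)$-smooth and $(0,C_0,C_0N^2)$-smooth.
\item[(ii)] A relay with $JM+1$ levels that is $(C_0\theta^2JM^2,\,C_0J,\,C_0\theta^{-2}JM^2)$-smooth.
\end{enumerate}
\end{lemma}

Next we join $S$ copies of a relay.
Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$.
Put $\phi(a)=8(\vartheta+\bar a)\big(1+\sin\frac{a-\bar a}8\big)$. Then
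\[
0\le\phi\le64,\qquad|\phi'|\le4,\qquad|\phi''|\le\tfrac12,\qquad\phi'(\bar a)=\vartheta+\bar a .
\]
With the convention $b^{(0)}=1$, define
\begin{equation}\label{eq:chain}
r=\sum_{k=1}^S\Big[g(z^{(k)})-\psi(b^{(k-1)})\phi(a^{(k)})\Big],\qquad
f^\circ=\tfrac12\|x\|^2-\tfrac12\|y\|^2+r,\qquad\Phi^\circ=\max_yf^\circ .
\end{equation}
We call the terms $-\psi\phi$ \emph{gates}.
Number the levels consecutively through the copies, and let $\Lambda$ be their total number.

\begin{lemma}\label{lem:chain}
We have $\Phi^\circ(0)-\inf\Phi^\circ\le64S$. Moreover, $\|\nabla\Phi^\circ(x)\|>\frac18$ whenever $b^{(S)}=0$.
\end{lemma}

We distribute $r=\frac1n\sum_ir_i$ in one of two ways.
In the \emph{common} instance, $r_i=r$ for all $i$, on any network.

In the \emph{divided} instance the relay is split.
Then $r$ is a sum of $\Lambda$ links and gates, the $\ell$-th of which involves only coordinates $\ell-1$ and $\ell$.
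Proposition~\ref{prop:path} gives a network with two groups of $n/3$ clients at distance $D\ge1/(3\sqrt p)$.
Each client of one group receives three times the sum of the odd terms, and each client of the other receives three times the sum of the even terms.
The remaining clients have $r_i=0$.

In both cases, for matrices $U,U'$ with orthonormal columns, put
\[
f_i^{U,U'}(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+r_i(U^\top x,U'^\top y).
\]

\begin{lemma}\label{lem:prop}
Consider a $T$-round algorithm. Suppose that $KT<\Lambda$ in the common instance, or that $T\le(\Lambda-1)D$ in the divided instance.
Then there are $U,U'$ such that, on the functions $f_i^{U,U'}$ and for every seed, the coordinate $b^{(S)}$ of $U^\top\hat x$ is zero.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}(a).}
We use the rescaled variables, and we define $\bu_k,s_k$ for all $k\le S$ by the recursion in Algorithm~\ref{alg}. Let
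\[
\Psi(\bu)=\min_{x\in\R^{d_x}}\Big\{\Phi(x)+\frac1n\sum_i\|x-u_i\|^2\Big\}.
\]
Let $x_k^*$ be the minimizer for $\bu_k$. Its stacked copy $\bx_k^*$ is the $\bx$-part of $s_{h^{\bu_k}}$. Put
\[
R_k=\|\bx_k^*-\bu_k\|,\qquad \eta_k=\|s_k-s_{h^{\bu_k}}\|_\gamma .
\]
Optimality of $x_k^*$ gives $\|\nabla\Phi(x_k^*)\|\le2R_k$.

Since $\|\bu_{k+1}-\bx_k^*\|\le\eta_k$, inserting $x_k^*$ into the definition of $\Psi(\bu_{k+1})$ gives
\[
\Psi(\bu_{k+1})\le\Psi(\bu_k)-R_k^2+\eta_k^2 .
\]
Moving the center from $\bu_k$ to $\bu_{k+1}$ shifts the operator by a constant of norm at most $2(R_k+\eta_k)$.
Lemmas~\ref{lem:epoch} and~\ref{lem:sens} give $\eta_{k+1}\le(9\eta_k+8R_k)/32$, so $\eta_{k+1}^2\le\frac14(\eta_k^2+R_k^2)$.
Hence $\mathcal H_k=\Psi(\bu_k)-\inf\Phi+2\eta_k^2\ge0$ satisfies
\[
\mathcal H_{k+1}\le\mathcal H_k-\tfrac12(R_k^2+\eta_k^2).
\]

The state $(\mathbf 0,\mathbf 0)$ is optimal for the shifted operator $F_{h^{\mathbf 0}}-F_{h^{\mathbf 0}}(\mathbf 0)$.
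By Lemma~\ref{lem:sens} it lies within $4\sqrt B$ of $s_{h^{\mathbf 0}}$, so the initial epochs give $\eta_0^2\le\Delta$.
As $\Psi(\mathbf 0)\le\Phi(0)$, we obtain $\mathcal H_0\le3\Delta$ and $\sum_{k<S}(R_k^2+\eta_k^2)\le6\Delta$.
By Proposition~\ref{prop:phi}, the final epochs ensure $\|\nabla\Phi(\hat x)\|\le2R_{\mathcal T}+\eta_{\mathcal T}$. Therefore
\[
\E\|\nabla\Phi(\hat x)\|^2\le5\,\E\big[R_{\mathcal T}^2+\eta_{\mathcal T}^2\big]\le30\Delta/S\le\eps^2/\rho ,
\]
which is the rescaled target.

It remains to count rounds.
A fixed schedule of $N_c$ exchanges and $N_g$ queries per client fits into $N_c+N_g/K+1$ rounds: end a round whenever an exchange is due or $K$ queries have been made.
By Lemma~\ref{lem:epoch} and Proposition~\ref{prop:cheb}, an epoch thus takes $O(Q/\sqrt p+\Qm/K)$ rounds.
Multiplying by the number of epochs proves (a). \qed

\paragraph{Proof of Theorem~\ref{thm:main}(b).}
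The gates act on disjoint sets of primal coordinates and have universally bounded Hessians.
Suppose the relay has the smoothness bounds $(L_1,L_2,L_3)$ of Lemma~\ref{lem:relays}.
Then, for a universal $C_1$, each $f_i^{U,U'}$ is $C_1$-weakly convex in $x$, $1$-strongly concave in $y$, and $(C_1+3L_1,\,3L_2,\,1+3L_3)$-smooth.
Set
\[
C_2=2C_1+9C_0^2,\qquad\rho'=\frac\rho{C_2},\qquad\varsigma=\frac{8\eps}{\sqrt{\rho'}},\qquad S=\Big\lfloor\frac{\Delta}{64\varsigma^2}\Big\rfloor,\qquad\kappa_y'=\frac{\kappa_y-1}{3C_0},
\]
and define
\[
f_i(x,y)=\varsigma^2f_i^{U,U'}\big(\sqrt{\rho'}\,x/\varsigma,\ \sqrt\mu\,y/\varsigma\big).
\]
For small $c$ we have $S\ge1$ and $S=\Omega(\rho\Delta/\eps^2)$.
Assumption~\ref{as:smooth} holds provided that
\begin{equation}\label{eq:budget}
L_1\le C_0\kappa_x,\qquad L_2\le C_0\kappa_{xy},\qquad L_3\le C_0\kappa_y' .
\end{equation}

Before scaling, the primal function is $\Phi^\circ(U^\top x)+\frac12\|x-UU^\top x\|^2$.
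So Lemma~\ref{lem:chain} bounds the scaled gap by $64S\varsigma^2\le\Delta$.
Only the first gate has a nonzero gradient at the origin. Hence the second quantity in Assumption~\ref{as:init} is at most $48\varsigma^2\le\Delta\le B$.
Apply Lemma~\ref{lem:prop} to the algorithm expressed in the unscaled variables.
Under its hypothesis, Lemma~\ref{lem:chain} gives $\|\nabla\Phi(\hat x)\|>\varsigma\sqrt{\rho'}/8=\eps$ for every seed.
Consequently, a relay with more than $N$ levels that satisfies~\eqref{eq:budget} yields
\begin{equation}\label{eq:two}
T^*(K)\ge\frac{SN}K,\qquad\text{and, if it is split,}\qquad T^*(K)\ge\frac{SN}{3\sqrt p}.
\end{equation}

Use the first two split relays with $N=\lfloor\sqrt{\kappa_x}\rfloor$ and $N=\lfloor\kappa_{xy}\rfloor$, respectively.
This gives $T^*(K)=\Omega(S(\sqrt{\kappa_x}+\kappa_{xy})/\sqrt p)$.
If $\kappa_y'<1$, then $\kappa_y=O(1)$ and $Q+\Qm=O(\sqrt{\kappa_x}+\kappa_{xy})$, so we are done.

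Otherwise $\kappa_y'=\Theta(\kappa_y)$.
The third split relay with $N=\lfloor\sqrt{\kappa_y'}\rfloor$ satisfies~\eqref{eq:budget}, because $\kappa_{xy}\ge1$. Hence $T^*(K)=\Omega(SQ/\sqrt p)$.
If $\kappa_{xy}>\sqrt{\kappa_x\kappa_y'}$, then $\Qm=O(\kappa_{xy})$ and we are again done.

In the remaining case use Lemma~\ref{lem:relays}(ii) with
\[
J=\lfloor\kappa_{xy}\rfloor,\qquad M=\big\lfloor(\kappa_x\kappa_y')^{1/4}/\sqrt J\big\rfloor\ge1,\qquad\theta=(\kappa_x/\kappa_y')^{1/4}.
\]
Then~\eqref{eq:budget} holds and $JM=\Omega(\Qm)$. So~\eqref{eq:two} gives $T^*(K)=\Omega(S\Qm/K)$.
The larger of our two bounds is at least half their sum, which proves (b). \qed

\section{Conclusion}
With exact gradients, the round complexity of decentralized NC-SC optimization is a sum of two terms.
Local computation cannot reduce the first. The second is divided by the number of local steps and does not depend on the network.
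The second term can dominate, so local updates have a worst-case advantage that they lack in convex minimization.

The lower bound applies a fortiori to noisy gradients, but we have not determined the additional cost of noise.
We also leave open the range $\kappa_{xy}<1$, and the lower bound for algorithms whose amount of randomness grows with the dimension.

\appendix
\section{Deferred Auxiliary Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}
Fix one clock. A gradient of $H_w$ costs two gradients of $g$, so the clock uses $4M/\tau$ gradients. This is the stated count.

By~\eqref{eq:H}, each $H_w$ is convex and $\lambda$-smooth, and
\begin{equation}\label{eq:Hprop}
H_w(z)=-H_z(w),\qquad\nabla H_z(z)=F_g(z),\qquad\|\nabla H_w(z)-\nabla H_{w'}(z)\|\le\beta\|w-w'\| .
\end{equation}
For each window put
\[
\cS=\frac1\tau\int_{\rm window}\|v-w^-\|^2,\qquad\cV=\sum_{i=1}^M\|v_i-v_{i-1}\|^2 .
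\]
Then $\|w-w^-\|\le\sqrt\cS$ and $\|d\|\le\beta\sqrt\cS$. Recall that $\beta\tau\le\frac1{16}$.
We bound the contributions of the terms of~\eqref{eq:force} to $\int_0^1\ip{\varphi}{v-u}$.

\emph{The last two terms.}
Let $I$ be an interval on which $v$ has mean $m^+$, and let $m$ be any point. The three-point identity and Jensen's inequality give
\[
\frac1{|I|}\int_I\ip{v-m}{v-u}\ge\frac1{2|I|}\int_I\|v-m\|^2+\tfrac12\|m^+-u\|^2-\tfrac12\|m-u\|^2 .
\]
Sum this over all cells and over all windows. The two terms contribute at least
\begin{equation}\label{eq:springs}
\tfrac12\sum_{\rm windows}(\cS+\cV)+\tfrac12\|v_M^{\rm last}-u\|^2+\tfrac12\|w^{\rm last}-u\|^2-\|z^0-u\|^2 .
\end{equation}

\emph{The gradient term.}
Fix a window. Write $H=H_{w^-}$, and let $l_i$ be the linearization of $H$ at $q_i$.
Put $z_i=t_i^{-1}\sum_{l\le i}\tau_lv_l$. Then $z_M=w$ and $z_i-q_i=\frac{\tau_i}{t_i}(v_i-v_{i-1})$.
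Since $\lambda\tau_i^2/t_i\le4\lambda\tau/M^2\le\frac12$, smoothness and convexity give
\[
t_iH(z_i)\le t_il_i(z_i)+\tfrac14\|v_i-v_{i-1}\|^2\le t_{i-1}H(z_{i-1})+\tau_il_i(v_i)+\tfrac14\|v_i-v_{i-1}\|^2 ,
\]
where the term with $t_0=0$ is absent. Summing over $i$ yields
\begin{equation}\label{eq:agd}
\sum_i\tau_i\ip{\nabla H(q_i)}{v_i-u}=\sum_i\tau_i\big(l_i(v_i)-l_i(u)\big)\ge\sum_i\tau_i\big(H(w)-l_i(u)\big)-\tfrac14\cV .
\end{equation}

Let $\Gamma=H_w-H$. By~\eqref{eq:Hprop}, $\|\nabla\Gamma\|\le\beta\sqrt\cS$ everywhere, and $H(w)=-\Gamma(w)$.
Convexity of $H_w$ gives $l_i(u)+\Gamma(q_i)+\ip{\nabla\Gamma(q_i)}{u-q_i}\le H_w(u)=-H_u(w)$. Hence
\begin{align*}
H(w)-l_i(u)&\ge H_u(w)+\Gamma(q_i)-\Gamma(w)+\ip{\nabla\Gamma(q_i)}{u-q_i}\\
&\ge H_u(w)-\ip{\nabla\Gamma(q_i)}{w-u}-2\beta\sqrt\cS\,\|w-q_i\| .
\end{align*}
By Jensen's inequality, $\|z_i-w\|^2\le t_i^{-1}\int_{\rm window}\|v-w\|^2\le\cS M^2/i^2$.
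Also $\|z_i-q_i\|\le\sqrt\cV$ and $\tau_i\le2\tau i/M^2$.
It follows that $\sum_i\tau_i\|w-q_i\|\le\tau(2\sqrt\cS+\sqrt\cV)$.
Since $2\sqrt\cS(2\sqrt\cS+\sqrt\cV)\le5\cS+\cV$ and $\sum_i\tau_i\nabla\Gamma(q_i)=\tau d$, inequality~\eqref{eq:agd} gives
\begin{equation}\label{eq:grad}
\sum_i\tau_i\ip{\nabla H(q_i)}{v_i-u}\ge\tau H_u(w)-\tau\ip d{w-u}-\tfrac5{16}(\cS+\cV).
\end{equation}

\emph{The correction term.}
Let $\cS^-$ be the value of $\cS$ in the previous window, with $\cS^-=0$ initially. The contribution of $d^-$ in a window is
\begin{equation}\label{eq:corr}
\tau\ip{d^-}{w-u}\ge\tau\ip{d^-}{w^--u}-\tfrac1{32}(\cS^-+\cS).
\end{equation}

Sum~\eqref{eq:grad} and~\eqref{eq:corr} over the windows, and add~\eqref{eq:springs}.
The inner products telescope to $-\tau\ip{d^{\rm last}}{w^{\rm last}-u}$.
The terms in $\cS$ and $\cV$ add up to at least $\frac18\sum\cS\ge\frac12\tau^2\|d^{\rm last}\|^2$.
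Completing the square and using convexity of $H_u$, we get
\[
\int_0^1\ip{\varphi}{v-u}\ge H_u(\bar z)+\tfrac12\|v_M^{\rm last}-u\|^2+\tfrac12\|w^{\rm last}-\tau d^{\rm last}-u\|^2-\|z^0-u\|^2 .
\]
Here $H_u(\bar z)=g(\bar x,y)-g(x,\bar y)$. In addition,
\[
\int_0^1\nu\ip{v_y}{v_y-y}\ge\nu\ip{\bar y}{\bar y-y}=\tfrac\nu2\big(\|\bar y\|^2-\|y\|^2+\|\bar y-y\|^2\big).
\]
Add this to the inequalities for the three clocks. The left sides sum to zero by~\eqref{eq:balance}.
By convexity, the six halved squared distances sum to at least $3\|z^+-u\|^2$. This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:epoch}}
By symmetry assume $\kappa_x\ge\kappa_y$, so that $N\le2\sqrt{\kappa_x/\kappa_y}$.

\emph{Cost.}
By Lemma~\ref{lem:step} and~\eqref{eq:consts}, the epoch uses $O(N+\gamma)=O(Q)$ multiplications by $\bP$. The number of queries per client is
\[
O\big(N+\kappa_{xy}+N\sqrt{\kappa_y}+\sqrt{N\kappa_y\kappa_{xy}}\big)=O(Q+\Qm).
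\]

\emph{The accelerated loop.}
From here on, norms are unweighted. By~\eqref{eq:L} and~\eqref{eq:gs}, $\cL=h+g_2+g_3$.
Let $\bzeta^*$ be the mean-zero solution of $\bc^y+\gamma\bP\bzeta^*=\bc^{*y}$, and put $X^*=(\bx^*,\bzeta^*)$.
Then $\|\bzeta^*\|^2\le2\|\bc^y-\bc^{*y}\|^2/\gamma^2$.

Set $\by_{N+1}=\by^*$ and $\delta_k=\|\by_k-\by_{k+1}\|$.
In iteration $k$, apply Lemma~\ref{lem:step} at $u=(X,\by_{k+1})$, where $X=(A_{k-1}X_{k-1}+a_kX^*)/A_k$.
We have $X_k^0-X=(V_{k-1}-X^*)/a_k$ and $X_k^+-X=(V_k-X^*)/a_k$.
Multiply by $A_k$ and use convexity of $\cL(\cdot,\by_k)$:
\begin{multline}\label{eq:outer}
A_k\cL(X_k,\by_{k+1})-A_{k-1}\cL(X_{k-1},\by_k)-a_k\cL(X^*,\by_k)\\
\le3\alpha N^2\big(\|V_{k-1}-X^*\|^2-\|V_k-X^*\|^2\big)+A_k\big(6\alpha\delta_{k-1}^2+6\alpha\delta_k^2-\tfrac12\delta_k^2\big).
\end{multline}

Since $a_1=1$ and $a_k\ge a_{k-1}+\frac12$, we have $A_k\ge(k+1)^2/4$ and $\sum_k1/A_k\le3$.
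For $k\ge2$ we also have $A_{k-1}/A_k=1-1/a_k\ge\frac13$.
Let $\Sigma=\sum_{k=1}^NA_k\delta_k^2$.
From $\delta_0\le\|\by_0-\by^*\|+\sum_{k=1}^N\delta_k$ and the Cauchy--Schwarz inequality, $\delta_0^2\le2\|\by_0-\by^*\|^2+6\Sigma$.
So the last terms of~\eqref{eq:outer} sum to at most
\[
6\alpha\delta_0^2+(24\alpha-\tfrac12)\Sigma\le12\alpha\|\by_0-\by^*\|^2+(60\alpha-\tfrac12)\Sigma\le12\alpha\|\by_0-\by^*\|^2 .
\]
Sum~\eqref{eq:outer}, use concavity of $\cL(X^*,\cdot)$, and divide by $A_N\ge\max\{1,N^2/4\}$:
\begin{equation}\label{eq:gap}
\cL(X_N,\by^*)-\cL(X^*,\hat\by)\le12\alpha\big(\|\bz-\bz^*\|^2+\|\bzeta^*\|^2\big).
\end{equation}

\emph{Contraction.}
Let $G$ be the gap function of Proposition~\ref{prop:G}.
Consensus vectors are orthogonal to mean-zero vectors, so the left side of~\eqref{eq:gap} equals
\[
G(\hat\bz)+\ip{\bc^x-\bc^{*x}}{\hat\bx}+\frac{\gamma^2}{2\alpha}\ip{\hat\bx}{\bP\hat\bx}\ \ge\ G(\hat\bz)-\frac\alpha{\gamma^2}\|\bc^x-\bc^{*x}\|^2 .
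\]
The inequality uses $\bP\succeq\frac34$ on mean-zero vectors.
Thus $G(\hat\bz)\le24\alpha\|s-s_h\|_\gamma^2=\frac1{64}\|s-s_h\|_\gamma^2$.

The new tracking variable $\bc^+$ has mean zero, and
\[
\bc^+-\bc^*=(\mathbf I-\bP)(\bc-\bc^*)-\bP\big(F_h(\hat\bz)+\bc^*\big).
\]
By the triangle inequality and Proposition~\ref{prop:G},
\[
\|s^+-s_h\|_\gamma\le\tfrac14\|s-s_h\|_\gamma+\sqrt{2G(\hat\bz)+2G(\hat\bz)}\le\tfrac12\|s-s_h\|_\gamma .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sens}}
Write $s_{h'}=(\bz',\bc')$, so that $F_h(\bz')+\be+\bc'=0$. Let $G$ be the gap function of $h$.
The vector $\bz'-\bz^*$ is a consensus vector, and $\bc',\bc^*$ have mean zero. So Proposition~\ref{prop:G} gives
\[
G(\bz')\le\ip{F_h(\bz')+\bc^*}{\bz'-\bz^*}=-\ip{\be}{\bz'-\bz^*}\le\|\be\|\sqrt{2G(\bz')} .
\]
Hence $\|\bz'-\bz^*\|\le\sqrt{2G(\bz')}\le2\|\be\|$. Moreover, $\|\bc'-\bc^*\|\le\|\be\|+\|F_h(\bz')+\bc^*\|\le3\gamma\|\be\|$.
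Since $2^2+3^2\le4^2$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:relays}}
Below, each $w_i$ is a primal coordinate times a scale factor, and each $\omega_i$ is a dual coordinate times a scale factor.
The coordinates $a$ and $b$ have factor $1$. All other factors are $32\sqrt N$ unless stated otherwise.

\emph{(i)} Take the following three functions.
\begin{enumerate}
\item $g=\frac N2\sum_{i=0}^{N-1}(w_i-w_{i+1})^2$, with $w_0=a$ and $w_N=b$, in the order $w_0,\dots,w_N$.
At $\bar w_i=2-i/N$ we have $\nabla g=e_a-e_b$ and $\bar a=2$.
\item $g=\sum_{i=0}^{N-1}(\omega_iw_i-\omega_iw_{i+1})$, with $w_0=a$ and $w_N=b$, in the order $w_0,\omega_0,w_1,\dots,w_N$.
At $\bar w_i=\bar\omega_i=1$ we have $\nabla g=e_a-e_b$ and $\bar a=1$.
\item $g=a\omega_0-\frac N2\sum_{i=0}^{N-1}(\omega_i-\omega_{i+1})^2-b\omega_N$, in the order $a,\omega_0,\dots,\omega_N,b$. Here $\omega_0$ and $\omega_N$ have factor $32$.
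At $\bar a=\bar b=1$ and $\bar\omega_i=2-i/N$ we have $\nabla g=2e_a-e_b$.
\end{enumerate}
In each case, the coordinates of $\bar z$ other than $a,b$ have total squared norm at most $12/32^2\le1/64$. So~\eqref{eq:relay} holds.
The displayed summands are the links.
Their second derivatives are $O(N^2)$ in case 1 and $O(N)$ in case 2. In case 3 they are $O(1)$ for the two bilinear links and $O(N^2)$ for the others.
Each coordinate lies in at most two links, which gives the smoothness bounds.

\emph{(ii)} We first construct a coupling that transmits force at a constant profile but reveals nothing about coordinates that are still zero.
For scalars $x,y,x',y'$, put $u=x-x'$, $v=y-y'$ and $t=u-v$. Define
\[
\chi(x,y,x',y')=u(y+y')+(t-x')_+^2-(-t-y')_+^2-\tfrac32t|t|+\tfrac12(v^2-u^2).
\]
Its gradient is Lipschitz with a universal constant, and $\chi$ and $\nabla\chi$ vanish at the origin. It has three further properties.
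\begin{enumerate}
\item[(P1)] \emph{If $x'=y'=0$, then $\partial_{x'}\chi=\partial_{y'}\chi=0$.}
Indeed, with $t_-=(-t)_+$, direct differentiation at such a point gives
\[
\partial_{x'}\chi=t-4t_+-2t_-+3|t|=0,\qquad\partial_{y'}\chi=t+2t_++4t_--3|t|=0 .
\]
\item[(P2)] \emph{$\chi+3u^2$ is convex in $(x,x')$, and $\chi-3v^2$ is concave in $(y,y')$.}
For fixed $(y,y')$, the first term of $\chi$ is linear and the second is convex. The other terms form a function of $u$ with a $6$-Lipschitz derivative.
For fixed $(x,x')$, the first term is linear and the third is concave. The other terms form a function of $v$ with a $6$-Lipschitz derivative.
\item[(P3)] \emph{If $x=x'>0$ and $y=y'>0$, then $\nabla\chi=(2y,0,-2y,0)$.}
Here $u=v=t=0$, so only the first term contributes.
\end{enumerate}

Let $N=JM$. For $0\le i\le N$, level $i+1$ consists of $w_i$ and $\omega_i$, with $w_0=a$ and $w_N=b$.
When $M$ divides $i$, the scale factor is $32\sqrt J$, except for $a$ and $b$. Define
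\begin{align*}
g={}&\frac12\sum_{j=0}^{J-1}\chi\Big(\theta w_{jM},\ \frac{\omega_{jM}}\theta,\ \theta w_{(j+1)M},\ \frac{\omega_{(j+1)M}}\theta\Big)\\
&+\frac{3M}2\sum_{i=0}^{N-1}\Big[\theta^2(w_i-w_{i+1})^2-\theta^{-2}(\omega_i-\omega_{i+1})^2\Big].
\end{align*}

By the Cauchy--Schwarz inequality, the quadratic form
\[
M\sum_{i=jM}^{(j+1)M-1}(w_i-w_{i+1})^2-(w_{jM}-w_{(j+1)M})^2
\]
is nonnegative, and hence convex. The same holds for $\omega$. Together with (P2), this shows that $g$ is convex-concave.

Take a point of $E_\ell$.
Every $\chi$ term has its gradient in $E_\ell$. This follows from (P1) if only its right endpoint lies above level $\ell$, and from $\nabla\chi(0)=0$ if both endpoints do.
The second sum has its gradient in $E_{\ell+1}$. Thus $\nabla g(E_\ell)\subseteq E_{\ell+1}$.

At $\bar w_i=\bar\omega_i=1$, the second sum has zero gradient. By (P3), the gradients of the $\chi$ terms telescope to $e_a-e_b$.
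The coordinates other than $a,b$ have total squared norm at most
\[
\frac{2(J+1)}{32^2J}+\frac{2N}{32^2N}\le\frac1{64}.
\]
So~\eqref{eq:relay} holds.

Finally, each coordinate lies in at most two terms of each sum.
The first sum is therefore $(O(\theta^2J),O(J),O(\theta^{-2}J))$-smooth, and the second is $(O(\theta^2MN),0,O(\theta^{-2}MN))$-smooth.
Since $MN=JM^2$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}
The origin is a saddle point of $g$ with value $0$. So $g(x,0)\ge0\ge g(0,y)$.
Each gate takes values in $[-64,0]$. Hence $\Phi^\circ(0)\le0$ and $\Phi^\circ(x)\ge f^\circ(x,0)\ge-64S$.

Now suppose $\|\nabla\Phi^\circ(x)\|\le\frac18$, and let $y$ maximize $f^\circ(x,\cdot)$.
By Danskin's theorem, $\|F_{f^\circ}(x,y)\|\le\frac18$.
We show by induction that $b^{(k)}\ge\frac12$ for all $k$, which proves the second claim.

The case $k=0$ holds by convention.
Assume that $b^{(k-1)}\ge\frac12$, and suppose for contradiction that $b^{(k)}<\frac12$.
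On one copy, consider $\tilde g=g+\frac12\|x\|^2-\frac12\|y\|^2-\phi(a)$.
Its operator is $\frac12$-strongly monotone, because $|\phi''|\le\frac12$.
By~\eqref{eq:relay} and the choice of $\phi'(\bar a)$, we have $F_{\tilde g}(\bar z)=\bar z-\bar ae_a-e_b$, which has norm at most $\frac18$.

Since $\psi(b^{(k-1)})=1$, block $k$ of $F_{f^\circ}(x,y)$ equals $F_{\tilde g}(z^{(k)})-\xi e_b$.
Here $\xi=\psi'(b^{(k)})\phi(a^{(k+1)})\ge0$ if $k<S$, and $\xi=0$ if $k=S$. Therefore
\[
\tfrac12\|z^{(k)}-\bar z\|^2\le\ip{F_{\tilde g}(z^{(k)})-F_{\tilde g}(\bar z)}{z^{(k)}-\bar z}\le\xi(b^{(k)}-1)+\tfrac14\|z^{(k)}-\bar z\|\le\tfrac14\|z^{(k)}-\bar z\| .
\]
So $|b^{(k)}-1|\le\frac12$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:prop}}
A \emph{slot} $\pi$ is a triple consisting of a client $i$, a round $t\le T$ and a local step $k\le K$.
We assign integers $\ell(\pi)\le\ell'(\pi)<\Lambda$ to the slots so that:
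\begin{enumerate}
\item[(A)] $\nabla r_i(E_{\ell(\pi)})\subseteq E_{\ell'(\pi)}$;
\item[(B)] $\ell'(\pi)\le\ell(\tilde\pi)$ whenever the answer at $\pi$ can influence the query at $\tilde\pi$.
\end{enumerate}

In the common instance, $\nabla r(E_\ell)\subseteq E_{\ell+1}$. This follows from the definition of a relay and from $\psi(0)=\psi'(0)=0$.
So we take $\ell'(\pi)=K(t-1)+k$ and $\ell(\pi)=\ell'(\pi)-1$.

In the divided instance, let $\mathcal A_\ell$ be the group that holds the terms with the parity of $\ell$.
At a point of $E_\ell$, all terms of index at least $\ell+2$ have zero gradient.
Hence $\nabla r_i(E_\ell)\subseteq E_\ell$ unless $i\in\mathcal A_{\ell+1}$.
Let $\ell(\pi)=\ell'(\pi)$ be the largest $\ell\ge1$ with
\[
t\ge1+(\ell-1)D+\operatorname{dist}(i,\mathcal A_\ell),
\]
or $0$ if there is none.
If $i$ belonged to $\mathcal A_{\ell(\pi)+1}$, then $\ell(\pi)+1$ would also satisfy this inequality, because $t\ge1$ and the groups are at distance $D$. This proves (A).
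Property (B) holds because information crosses at most one edge per round.
Finally, $t\le(\Lambda-1)D$ gives $\ell(\pi)<\Lambda$.

We now choose the columns of $U$ and $U'$. Each column inherits the level of its coordinate.
Define the \emph{provisional answer} at $\pi$ as the answer computed under the hypothesis that the query is orthogonal to all columns of level above $\ell(\pi)$.
By (A), it depends only on the query and on the columns of level at most $\ell'(\pi)$.

Run the algorithm with provisional answers.
By (B) and induction on time, the columns of level at most $\ell$ determine all queries with $\ell(\pi)\le\ell$, for every seed.
For $\ell=\Lambda-1$ they also determine the outputs.
For $\ell=0,\dots,\Lambda-1$ in turn, choose the columns of level $\ell+1$ orthogonal to the earlier columns and to these vectors. Use the $x$-parts for $U$ and the $y$-parts for $U'$.
The number of constraints is bounded independently of the dimension, so this is possible for large $d_x,d_y$.
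The same is true if each slot contains a batch of queries of dimension-independent size.

At the end, all the orthogonality hypotheses hold, so the provisional run is the true run.
Every output is orthogonal to the column of $b^{(S)}$, which has level $\Lambda$. \qed

\section{Toolbox Lemmas}

\begin{proposition}\label{prop:phi}
If $f$ is $1$-strongly concave in $y$ and $(\kappa_x,\kappa_{xy},\kappa_y)$-smooth, then $\nabla\Phi$ is $(\kappa_x+\kappa_{xy}^2)$-Lipschitz.
\end{proposition}
\begin{proof}
By strong concavity, the maximizer $y^*(x)$ is $\kappa_{xy}$-Lipschitz. By Danskin's theorem, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$.
\end{proof}

\begin{proposition}\label{prop:G}
Let $h$ be admissible with optimal state $(\bz^*,\bc^*)$, and put $G(\bz)=h(\bx,\by^*)-h(\bx^*,\by)+\ip{\bc^*}{\bz-\bz^*}$. Then
\[
\|\bz-\bz^*\|\le\sqrt{2G(\bz)},\qquad\|F_h(\bz)+\bc^*\|\le\gamma\sqrt{2G(\bz)},\qquad G(\bz)\le\ip{F_h(\bz)+\bc^*}{\bz-\bz^*}.
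\]
\end{proposition}
\begin{proof}
Define $H$ from $h$ as in~\eqref{eq:H}, so that $G=H_{\bz^*}+\ip{\bc^*}{\cdot-\bz^*}$.
This function is $1$-strongly convex and $3\max\{\kappa_x,\kappa_y\}$-smooth, and it attains its minimum $0$ at $\bz^*$.
This gives the first inequality, and also $\|\nabla G\|^2\le6\max\{\kappa_x,\kappa_y\}\,G$.
By~\eqref{eq:Hprop}, $\|F_h(\bz)+\bc^*\|\le\|\nabla G(\bz)\|+\kappa_{xy}\|\bz-\bz^*\|$, which gives the second.
For the third, convexity of $H_{\bz}$ gives $H_{\bz^*}(\bz)=-H_{\bz}(\bz^*)\le\ip{F_h(\bz)}{\bz-\bz^*}$.
\end{proof}

\begin{proposition}[Chebyshev gossip, as in~\cite{Scaman}]\label{prop:cheb}
Under Assumption~\ref{as:mix}, there is a polynomial $\bP$ in $\bW$ of degree $O(1/\sqrt p)$ with $\bP\mathbf 1=0$ and spectrum in $[\frac34,1]$ on $\mathbf 1^\perp$.
\end{proposition}
\begin{proof}
Let $\varrho=1-p/2\ge\sqrt{1-p}$ and $m=\lceil\sqrt{2/p}\rceil$. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$.
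Put $\bP=\mathbf I-\mathsf T_m(\bW/\varrho)^2/\mathsf T_m(1/\varrho)^2$.
The claim follows from $|\mathsf T_m|\le1$ on $[-1,1]$ and $\mathsf T_m(1/\varrho)\ge1+m^2p/2\ge2$.
\end{proof}

\begin{proposition}\label{prop:path}
For each $p\in(0,1]$, some network satisfying Assumption~\ref{as:mix} has two disjoint groups of $n/3$ clients at distance at least $1/(3\sqrt p)$.
\end{proposition}
\begin{proof}
If $p>1/9$, take a triangle with $\bW=\mathbf J$.
Otherwise take a path on $n=3\lfloor1/(3\sqrt p)\rfloor$ nodes, and let $\bW$ be the identity minus a quarter of its Laplacian.
Then $\|\bW-\mathbf J\|_{\rm op}^2=\cos^4\frac\pi{2n}\le1-n^{-2}\le1-p$.
The first and last thirds of the path are at distance $n/3+1\ge1/(3\sqrt p)$.
\end{proof}

\end{document}
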